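# The Oracle Complexity of Adaptive Max-Plus Discretization for Deterministic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-plus methods discretize a deterministic Markov decision process (MDP) by solving a one-step control problem for each pair of cells. We ask how many of these subproblems must be solved to be as accurate, at a given state, as the best dyadic tree with $n$ cells, when this tree is unknown. In dimension $d$, with a large horizon $H\le n\le d$ and accuracy $H/5$, the answer is $d^{\Theta(\log n\,\log H)}$. The upper bound comes from splitting trajectories rather than states, and needs no regularity of the MDP. The lower bound is unconditional, and holds for randomized algorithms using hard or soft indicators.

## 1. Introduction

Berthier and Bach [BB20], building on [AGL08, Bac19], approximate the value function of a deterministic MDP using indicators of the cells of a partition. The model enters their recursion through an *oracle subproblem*: computing the max-plus product $\langle z,Tw\rangle$ for two basis functions $z$ and $w$. They suggest that adapting the partition avoids the curse of dimensionality when the value function is sparse, and they propose a greedy heuristic to do so.

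However, a good partition can be small and still be expensive to find. Splitting a cell along every coordinate creates $2^d$ cells, so in high dimension one has to choose which coordinate to cut in each cell. There are exponentially many ways to make $n$ such choices. This leads to the question studied here:

*How many oracle calls does it take to do as well as the best partition with $n$ cells?*

Let $H$ denote the horizon. We obtain three results.

- We give an algorithm that matches the best $n$-cell dyadic tree at any given state, up to $2\varepsilon$. It makes $(dnh)^{O(\log n\log h)}$ calls, where $h=O(H\log(4H/\varepsilon))$ (Proposition 3).
- Consequently, whenever the value function is close to a small dyadic tree, values and near-optimal actions can be computed at quasi-polynomial cost (Proposition 4).
- For $H\le n\le d$ and $H$ large, we show that $d^{\Omega(\log n\log H)}$ calls are necessary, even for accuracy $H/5$. The exponent is thus optimal up to a constant factor. The cost remains superpolynomial with arbitrary separable basis functions (Proposition 9).

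**Setting:** The state space is $\mathcal S=[0,1)^d$ and the action set $\mathcal A$ is finite. The dynamics $\varphi_a:\mathcal S\to\mathcal S$ and the reward $r:\mathcal S\times\mathcal A\to[0,1]$ are arbitrary. The discount factor satisfies $1/2\le\gamma<1$, and $H:=1/(1-\gamma)$. The value function $V^*:\mathcal S\to[0,H]$ is the bounded fixed point of
$$TV(s):=\max_{a\in\mathcal A}\ r(s,a)+\gamma V(\varphi_a(s)).$$
We write $\log$ for the logarithm in base 2.

## 2. Adaptive Partitions and the Oracle

**2.1. Dyadic Trees.** A *box* is a product of dyadic intervals $[j2^{-i},(j+1)2^{-i})$. A *cut* divides a box into two halves along one coordinate. A *tree* on a box is a binary tree of successive cuts. For $n\ge2$, let $\mathcal T_n$ be the set of partitions of $\mathcal S$ given by trees with at most $n$ leaves. These trees need not be balanced.

The *rank* of a tree [EH89] is defined recursively. A leaf has rank 0. A node whose subtrees have ranks $i$ and $j$ has rank $\max\{i,j\}$ if $i\ne j$, and rank $i+1$ otherwise. The following facts hold by induction (see also [DM22]).

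- **(R1)** A tree with $n$ leaves has rank at most $\log n$.
- **(R2)** Attaching trees of rank at most $j$ to the leaves of a tree of rank $i$ gives rank at most $i+j$.
- **(R3)** Let $Y\subset X$ be boxes. The nonempty intersections of $Y$ with the leaves of a tree on $X$ are the leaves of a tree on $Y$ of no larger rank.

For (R3), note that a cut of $X$ either leaves $Y$ on one side or is a cut of $Y$.

**2.2. Oracle and Clustered MDP.** Fix $c\in(0,\infty]$. For finite $c$, the soft indicator of a box $A$ is $w_A(s):=-c\,\mathrm{dist}(s,A)^2$. For $c=\infty$, $w_A$ is the hard indicator, equal to $0$ on $A$ and to $-\infty$ elsewhere. One oracle call returns
$$K(A,B):=\langle w_A,Tw_B\rangle=\sup_{s,a}\ w_A(s)+r(s,a)+\gamma w_B(\varphi_a(s)).$$
The function $K$ is at most 1 and is nondecreasing in $A$ and $B$ for inclusion. Moreover,
$$K(A,B)\ge r(s,a)\quad\text{whenever } s\in A \text{ and }\varphi_a(s)\in B.\tag{1}$$

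For $Q\in\mathcal T_n$, let $\alpha_Q\in[0,H]^Q$ be the solution of
$$\alpha_Q(A)=\max_{B\in Q}\ K(A,B)+\gamma\alpha_Q(B),\tag{2}$$
and put $V_Q(s):=\alpha_Q(A)$ for $s\in A$. For $c=\infty$, this is the clustered MDP of [BB20, Section 3.3]. For finite $c$, it is the same recursion with softened rewards.

By (1), $TV_Q\le V_Q$, and hence $V_Q\ge V^*$. The best accuracy that $n$ cells can achieve at $s$ is therefore that of
$$V_n(s):=\min_{Q\in\mathcal T_n}V_Q(s).$$
The minimizing partition may depend on $s$.

## 3. Splitting the Space of Trajectories

Fix a state $s_0$ and an accuracy $0<\varepsilon\le H$. Define
$$h:=\lceil 2H\log(4H/\varepsilon)\rceil,\qquad \ell:=n+\lceil\log(8H^2/\varepsilon)\rceil,\qquad k:=(1+\lfloor\log n\rfloor)(2+\lceil\log h\rceil).$$

**3.1. Rejected Boxes.** We work with sequences of states and candidate values, that is, in
$$\Omega:=(\mathcal S\times[0,2H))^{h+1}.$$
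This space has dimension $p:=(d+1)(h+1)$. Its boxes are defined by rescaling the value coordinates to $[0,1)$. A box is *admissible* if each of its sides has been halved at most $\ell$ times.

Given a threshold $\theta$, a box $\prod_{t=0}^h A_t\times[l_t,u_t)$ is *rejected* if $s_0\notin A_0$, or $u_0\le\theta$, or
$$l_t>K(A_t,A_{t+1})+\gamma u_{t+1}\quad\text{for some }t<h.\tag{3}$$
Testing a box takes at most $h$ oracle calls. Every sub-box of a rejected box is rejected.

**3.2. Search Procedure.** To prove that $V^*(s_0)<\theta$, we try to cover $\Omega$ with rejected boxes. The search is the recursion of Ehrenfeucht and Haussler for learning trees of small rank [EH89]. A similar recursion finds tree-like resolution proofs [BP96].

**Algorithm 1** Trajectory Splitting

```
Input: oracle K, state s0, size n, accuracy ε
lo ← 0, hi ← H
while hi − lo > ε do
    θ ← (lo + hi)/2
    if Search(Ω, k) then hi ← θ else lo ← θ
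return hi

Search(X, j):
loop
    if X is rejected for θ then return true
    if j = 0 then return false
    look for an admissible half Y of X with Search(Y, j − 1) = true
    if there is none then return false
    X ← X \ Y
```

## 4. Error and Complexity Analysis

**4.1. Matching the Best Partition.**

**Proposition 1.** *Let $X$ be an admissible box. Then* Search$(X,j)$ *tests at most $(6p^2\ell)^j$ boxes. If it returns true, $X$ is a union of rejected boxes. It returns true whenever $X$ has a tree of rank at most $j$ whose leaves are admissible and rejected.*

*Proof.* The loop runs at most $p\ell+1$ times, and a box has $2p$ halves. The maximal number of tests thus satisfies $C_0=1$ and
$$C_j\le(p\ell+1)(1+2pC_{j-1})\le 6p^2\ell\,C_{j-1}.$$
The second claim follows by induction on $j$.

We also prove the last claim by induction on $j$. If $X$ is not rejected, its tree is not a leaf. Then $j\ge1$, and one subtree of the root has rank at most $j-1$, so the search succeeds on at least one half. Whichever half is removed, the remaining half satisfies the hypothesis by (R3). Hence the loop never returns false. □

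The main point is that a good partition of $\mathcal S$ yields a tree of small rank on $\Omega$. Following the partition at every time step would give a rank bound of order $h\log n$. Bisecting in time, as in Savitch's argument [Sav70], replaces $h$ with $\log h$.

**Proposition 2.** *If $\Omega$ is a union of rejected boxes, then $V^*(s_0)<\theta$. If $\theta\ge V_n(s_0)+\varepsilon$, then $\Omega$ has a tree of rank at most $k$ whose leaves are admissible and rejected.*

*Proof.* Let $(s_t)$ be an optimal trajectory from $s_0$. Take a rejected box containing the point $(s_t,V^*(s_t))_{t\le h}$. By (1), for every $t<h$,
$$l_t\le V^*(s_t)\le K(A_t,A_{t+1})+\gamma u_{t+1}.$$
So (3) fails. Since $s_0\in A_0$, we must have $V^*(s_0)<u_0\le\theta$.

Now let $Q\in\mathcal T_n$ satisfy $V_Q(s_0)+\varepsilon\le\theta$. Put
$$\Delta:=2H2^{-\ell}\le\frac{\varepsilon}{4H},\qquad e_t:=\frac\varepsilon2\Big(1+\frac1{2H}\Big)^t.$$
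We have $\gamma(1+\frac1{2H})<1-\frac1{2H}$, $\Delta\le \frac{e_t}{2H}$ and $(1+\frac1{2H})^{2H}\ge2$. Therefore
$$e_0+\Delta\le\varepsilon,\qquad e_t>\gamma(e_{t+1}+\Delta),\qquad e_h\ge2H.\tag{4}$$
For $A\in Q$, let $\tau_t(A)$ be $\alpha_Q(A)+e_t$ rounded up to a multiple of $\Delta$.

To *inspect* time $t$, first cut the $t$-th copy of $\mathcal S$ according to $Q$. Then, in each cell $A$, keep halving the $t$-th value interval as long as it contains $\tau_t(A)$ in its interior. This second step has rank at most 1. By (R1) and (R2), an inspection has rank at most $1+\lfloor\log n\rfloor$, and it creates only admissible boxes. On each of them $A_t\in Q$, and time $t$ is either *high*, meaning $l_t\ge\tau_t(A_t)$, or *low*, meaning $u_t\le\tau_t(A_t)$.

Inspect time 0. If it is low, then either $s_0\notin A_0$ or $u_0\le V_Q(s_0)+\varepsilon\le\theta$, so the box is rejected. If it is high, inspect time $h$, which is low by (4). At most $\lceil\log h\rceil$ further inspections, chosen by bisection, find a high time $t$ followed by a low time $t+1$. By (2) and (4),
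$$\begin{aligned}
l_t\ge\alpha_Q(A_t)+e_t&>K(A_t,A_{t+1})+\gamma\big(\alpha_Q(A_{t+1})+e_{t+1}+\Delta\big)\\
&\ge K(A_t,A_{t+1})+\gamma u_{t+1}.
\end{aligned}$$
So the box is rejected. By (R2), the whole tree has rank at most $k$. □

**Proposition 3 (Upper bound).** *For every MDP and every $c\in(0,\infty]$, the output $\hat V(s_0)$ of Algorithm 1 satisfies*
$$V^*(s_0)\le\hat V(s_0)\le V_n(s_0)+2\varepsilon.$$
*The algorithm uses $(dnh)^{O(\log n\log h)}$ oracle calls and arithmetic operations, and memory polynomial in $d$, $n$ and $h$.*

*Proof.* By Propositions 1 and 2, the outer loop preserves $V^*(s_0)\le\mathrm{hi}$ and $\mathrm{lo}\le V_n(s_0)+\varepsilon$. This gives the error bound. The loop runs $\lceil\log(H/\varepsilon)\rceil\le h$ times. Each run makes at most $h(6p^2\ell)^k$ calls, with polynomial work per call, and $\ell=O(n+h)$. The recursion stores $O(k)$ boxes. □

**4.2. Sparse Value Functions.**

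**Proposition 4.** *Suppose that $V^*$ varies by at most $\eta$ on each cell of some unknown $Q\in\mathcal T_n$, and let $c=\infty$. Then, at every state,*
$$0\le\hat V-V^*\le H\eta+2\varepsilon,$$
*and the greedy policy for $\hat V$ loses at most $H(H\eta+2\varepsilon)$. If $c$ is finite and $V^*$ is $\Lambda$-Lipschitz, the same holds with $\eta+\Lambda^2/(2c)$ in place of $\eta$.*

*Proof.* Put $\beta(A):=\sup_AV^*$. Put $\zeta:=\Lambda^2/(4c)$ if $c$ is finite, and $\zeta:=0$ otherwise. For all $A,B\in Q$ and all states $s,s'$,
$$w_A(s)+V^*(s)\le\beta(A)+\zeta,\qquad w_B(s')+\beta(B)\le V^*(s')+\eta+\zeta.$$
For finite $c$ this uses $\Lambda u-cu^2\le\zeta$. Since $r(s,a)+\gamma V^*(\varphi_a(s))\le V^*(s)$, we get
$$K(A,B)+\gamma\beta(B)\le\beta(A)+\gamma\eta+2\zeta.$$
Hence $\alpha_Q\le\beta+H(\gamma\eta+2\zeta)$. As $1+\gamma H=H$, this gives $V_Q\le V^*+H(\eta+2\zeta)$, and Proposition 3 applies.

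Finally, if $0\le\hat V-V^*\le e$, a greedy action $a$ at $s$ satisfies $r(s,a)+\gamma V^*(\varphi_a(s))\ge V^*(s)-e$. The discounted sum of these inequalities along the trajectory bounds the loss by $He$. □

Each greedy decision takes $|\mathcal A|$ runs of Algorithm 1.

## 5. A Matching Lower Bound

In this section $H_0\le H\le n\le d$, where $H_0$ is a sufficiently large absolute constant. The benchmark $V_n$ is defined with $c=\infty$. We consider two kinds of calls:

- **(a)** $K(A,B)$ for any boxes $A,B$ and any $c\in(0,\infty]$, chosen anew at each call;
- **(b)** $\langle z,Tw\rangle$ for any *separable* $z$ and $w$, that is, sums of functions of one coordinate, each bounded above and allowed to take the value $-\infty$.

Model (b) includes model (a), as well as isotropic quadratics and $\ell_1$ cones. In both models, a call may also evaluate $r(s,a)$ and $\varphi_a(s)$ at one point.

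In the hard MDPs, the controller writes a string that must then pass $N$ tests. We build small trees that can certify that no string passes them all, and then we hide these trees from the oracle.

**5.1. A Chain of Small Trees.** The next statement is the source of the product $\log n\log H$. It concerns about $q\log N$ variables, yet its trees have only $2^{O(q)}$ leaves. The proof starts from the classical way to find a missing element, by moving to the least populated part of a set (as in [Kan82]). We vary the number of parts from level to level so that the levels can be searched cheaply by bisection.

**Proposition 5.** *Let $L\ge2$ be a power of two, let $q\ge L$ be an integer, and let $N=2^{2L-1}$. There are functions $F_0,\dots,F_N:\{0,\dots,N-1\}^{Lq}\to\{0,1\}$ such that:*

1. *$F_0\equiv1$ and $F_N\equiv0$;*
2. *$F_t(\xi)\le F_{t+1}(\xi)$ whenever more than half of the entries of $\xi$ equal $t$;*
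3. *each $F_t$ is computed by a decision tree with at most $2^{16q}$ leaves, in which every question asks whether one entry lies in an interval.*

*Proof. Construction.* Call the entries of $\xi$ *tokens*, and group them into levels $1,\dots,L$ of $q$ tokens each. Let $\nu_i$ be the largest power of two dividing $i$. Consider the ordered tree of depth $L$ in which each node of depth $i-1$ has $2\nu_i$ children. It has $\prod_{i=1}^L2\nu_i=N$ leaves, which we number $0,\dots,N-1$ from left to right. Identify each node with its interval of leaves, and let $I_i(t)$ be the ancestor of leaf $t$ at depth $i$.

The *load* of a node of depth $i$ is the number of tokens of level at most $i$ that lie in it. The node is *heavy* if its load exceeds $q/\nu_i$, and *light* otherwise. The root has load 0 and is declared light. The children of a light node have total load at most $2q$.

Suppose that a heavy node of depth $i$ is the $j$-th child of a light node. Mark it 1 if the first $j$ children have total load greater than $jq/\nu_i$, and 0 otherwise. The marks satisfy:

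**(M)** Among the heavy children of a light node, the node's first child can only be marked 1 and its last child can only be marked 0. A heavy child that immediately follows a sibling marked 1 is marked 1.

Put $F_N:=0$. For $t<N$, put $F_t:=1$ if leaf $t$ is light. Otherwise, bisect the range of depths $[0,L]$, keeping a light ancestor of $t$ at the smaller depth and a heavy one at the larger depth. This ends at a depth $i$ with $I_{i-1}(t)$ light and $I_i(t)$ heavy. Let $F_t$ be the mark of $I_i(t)$.

*Property 1.* Every node $I_i(0)$ with $i\ge1$ is a first child, so $F_0\equiv1$.

*Property 2.* If more than half of the tokens equal $t$, then leaf $t$ is heavy. Suppose also that $F_t=1$, and let the bisection for $t$ end at depth $i$. By (M), $I_i(t)$ is not a last child, so $t+1<N$. If leaf $t+1$ is light, we are done. Otherwise, compare the bisections for $t$ and $t+1$.

If their outcomes always agree, both end at depth $i$. Then $I_i(t+1)$ is heavy, and it is either $I_i(t)$ or its next sibling. So it is marked 1.

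Suppose instead that they first disagree at depth $i'$. Then $I_{i'}(t)\ne I_{i'}(t+1)$. Hence all deeper ancestors of $t$ are last children, and all deeper ancestors of $t+1$ are first children. If $I_{i'}(t)$ were light, we would have $i>i'$, and $I_i(t)$ would be a last child. So $I_{i'}(t+1)$ is the light one. The bisection for $t+1$ then ends at a first child, and $F_{t+1}=1$.

*Property 3.* Computing $F_t$ tests the weight of ancestors at depths $i$ with $\nu_i=L,L/2,\dots,1$, in this order. When depth $i$ is tested, with $\nu:=\nu_i$, the current light ancestor has depth $i-\nu$. We maintain the list of the at most $q$ tokens counted in its load.

Only these tokens and those of levels $i-\nu+1,\dots,i$ can count in the load of $I_i(t)$. This leaves at most $2\nu q$ candidates. Ask in a fixed order whether each lies in $I_i(t)$, and stop once more than $q/\nu$ answers are positive. If the node is light, this yields its full list.

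The outcome of the test is determined by the set of positive answers, which has size at most $q/\nu+1\le2q/\nu$. The bound $\sum_{j\le u}\binom vj\le(ev/u)^u$, valid for $0<u\le v$, shows that there are at most $(e\nu^2)^{2q/\nu}$ outcomes.

Finally, the mark is found by asking at most $2q$ tokens whether they lie in the union of the first $j$ children. The logarithm of the number of leaves is thus at most
$$2q+2q\sum_{v\ge0}2^{-v}(\log e+2v)=2q+2q(2\log e+4)<16q.\qquad\square$$

**5.2. Hiding the Tokens.** We fix an alphabet $\{0,\dots,N-1\}$, a number $\kappa$ of tokens, and binary codewords for the letters.

- In model (a), let $L$ be the power of two in $(\frac1{200}\log H,\frac1{100}\log H]$, and let $q:=\lfloor\frac1{32}\log n\rfloor$. Take $N$ and $(F_t)$ from Proposition 5, and put $\kappa:=Lq$. The codeword of a letter has one bit for each interval, telling whether the letter belongs to it.
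- In model (b), let $N:=2$ and $\kappa:=\lfloor\frac16\log n\rfloor$. Put $F_0:=1$ and $F_2:=0$, and let $F_1=1$ exactly when more than half of the tokens are 0. Every string of three bits is a codeword, and it encodes its parity.

In both cases, properties 1 and 2 of Proposition 5 hold and $N\le H^{1/50}$. Codewords have at most $N^2$ bits. Each $F_t$ is computed from the bits of $\kappa$ codewords by a decision tree with at most $\sqrt n$ leaves.

Put
$$b:=\lceil d^{1/4}\rceil,\qquad\delta:=b^{-\kappa/4},\qquad k_0:=\lceil N\ln(1/\delta)\rceil.$$
Let $\mathcal X\subset\{0,1\}^D$ be the set of $\kappa\times b$ arrays of codewords. Since $\kappa\le\log^2d$ and $H_0$ is large,
$$D\le\kappa bN^2\le\sqrt d/4,\qquad k_0\le\sqrt b/4.\tag{5}$$

A vector $\omega\in\{1,\dots,b\}^\kappa$ selects one entry in each row of an array $x$. Let $\xi(x,\omega)$ be the letters that these entries encode. For $0\le t<N$, define
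$$\begin{aligned}
G_t&:=\{x\in\mathcal X:\text{all but at most $k_0$ entries of $x$ encode }t\},\\
E_t(\omega)&:=\{x\in\mathcal X:\text{more than half of the entries of $\xi(x,\omega)$ equal }t\}.
\end{aligned}$$

In model (a), an *objective* is a function on $\{0,1\}^D$ equal to 0 on a subcube, possibly empty, and to $-\infty$ elsewhere. In model (b), it is any separable function $\{0,1\}^D\to[-\infty,\infty)$.

**Proposition 6.** *Let $\omega$ and $x^*\in\mathcal X$ be uniformly random. For every objective $f$ and every $t$, each of the equalities*
$$\max_{G_t\cap E_t(\omega)}f=\max_{G_t}f,\qquad\max_{G_t\cup\{x^*\}}f=\max_{G_t}f$$
*holds with probability at least $1-\delta$.*

*Proof.* Fix a maximizer $y$ of $f$ on $G_t$. If $y\notin E_t(\omega)$, then in at least $\kappa/2$ rows $\omega$ selects an entry that does not encode $t$. By (5), this has probability at most $2^\kappa(k_0/b)^{\kappa/2}\le\delta$. This proves the first claim.

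For the second claim in model (a), the subcube meets $\mathcal X$ in a product of sets of codewords, one for each entry. If this product is nonempty and restricts at most $k_0$ entries, it meets $G_t$, and the equality always holds. Otherwise it contains $x^*$ with probability at most $(1-1/N)^{k_0}\le\delta$.

In model (b), we may assume $f\not\equiv-\infty$. Up to an additive constant,
$$-f(x)=\sum_{j:\,x_j\ne\bar x_j}\lambda_j$$
for some string $\bar x$ and weights $\lambda_j\in[0,\infty]$. Let $\mu_i$ be the smallest of the three weights in entry $i$, and order the entries so that $\mu_1\ge\mu_2\ge\cdots$.

Starting from $\bar x$, give every entry $i>k_0$ the parity $t$, by flipping its cheapest bit if necessary. This produces $y\in G_t$ with $-f(y)\le\sum_{i>k_0}\mu_i$. On the other hand, $-f(x^*)\ge\sum_i\mu_iY_i$, where the $Y_i$ are independent binomial variables with parameters $(3,\frac12)$, and $\infty\cdot0=0$.

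If $\mu_{k_0}=0$, then $y$ maximizes $f$. If $\mu_{k_0}=\infty$, then $f(x^*)$ is finite with probability at most $8^{-k_0}\le\delta$. Otherwise, rescale $f$ so that $\mu_{k_0}=1$, and put
$$\psi(\mu):=\mathbb E\,e^{-\mu Y_1}=\Big(\frac{1+e^{-\mu}}2\Big)^3.$$
This function decreases and $\psi(1)<e^{-1}$. Since $e^\mu\psi(\mu)$ is convex, it is at most 1 on $[0,1]$. Markov's inequality gives
$$\mathbb P\big(f(x^*)>f(y)\big)\le\prod_{i\le k_0}\psi(\mu_i)\prod_{i>k_0}e^{\mu_i}\psi(\mu_i)\le e^{-k_0}\le\delta.\qquad\square$$

**5.3. The Hard MDPs.** We associate an MDP with any sets $P_0,\dots,P_{N-1}\subset\mathcal X$. The first coordinate is a clock. The next $D$ coordinates form a memory, in which the values $1/4$ and $3/4$ represent the bits 0 and 1. The other coordinates never change and have no effect.

Let $m:=\min\{D,\lfloor H/4\rfloor\}$ and $\mathcal A:=\{0,1\}^{\lceil D/m\rceil}$. Divide the memory into $m$ blocks of at most $\lceil D/m\rceil$ coordinates. By (5), there are only two actions when $H\ge\sqrt d$.

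Let $J$ be the least power of two with $J\ge m+N+2$. A state is at *stage* $j$ if its clock equals $j/(256J)$. The initial state $s_0$ is a fixed state at stage 1. The *default* transition resets the clock to 0 and changes nothing else. It applies except in three cases.

- At stage $j\in\{1,\dots,m\}$, the action is written into block $j$, and the stage increases by one.
- At stage $m+1+t$, with $0\le t<N$, the all-zero action increases the stage by one if the memory represents an element of $P_t$. We call this a *passing* transition.
- At stage $m+N+1$, the state does not move.

The reward is 1 at stage $m+N+1$ and 0 elsewhere.

We use three choices of sets. The *reference* MDP has $P_t=G_t$. A *positive* MDP has $P_t=G_t\cup\{x^*\}$. A *negative* MDP has $P_t=G_t\cap E_t(\omega)$.

**Proposition 7.** *Every positive MDP has $V_n(s_0)=V^*(s_0)\ge H/2$. Every negative MDP has $V_n(s_0)=V^*(s_0)=0$.*

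*Proof.* Cut the clock eight times to isolate $[0,2^{-8})$, and divide this interval into $J$ equal *slots*, so that slot $j$ contains stage $j$. This gives a partition $Q_0$ with $J+8\le n$ cells.

In a positive MDP, writing $x^*$ and passing all the tests earns $\gamma^{m+N}H\ge H-m-N\ge H/2$. A transition increases the slot by at most one, and only slot $m+N+1$ has positive rewards. So $V_{Q_0}(s_0)\le\gamma^{m+N}H$, which proves the first claim.

In a negative MDP, for $1\le t<N$, subdivide slot $m+1+t$ according to the decision tree of $x\mapsto F_t(\xi(x,\omega))$. Reading a bit is a cut of its coordinate at $1/2$, and repeated questions are skipped. The resulting partition $Q$ has at most
$$J+8+N\sqrt n\le H/2+2N+12+N\sqrt n\le n$$
cells.

Call a cell *safe* if it is one of the slots $0,\dots,m+1$, or a leaf with output 1. Default and writing transitions end in safe cells. Consider a passing transition from a safe cell at test $t$. Its memory $x$ lies in $E_t(\omega)$ and satisfies $F_t(\xi(x,\omega))=1$. Hence $F_{t+1}(\xi(x,\omega))=1$. This forces $t+1<N$, and the next cell is safe.

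Thus no transition leaves the safe cells. They contain $s_0$ and carry no reward, so $V_Q(s_0)=0$. □

**Proposition 8.** *For each call there is an objective $f$, independent of $(P_t)$, such that the answer depends on $(P_t)$ only through the $N$ numbers $\max_{P_t}f$.*

*Proof.* A pointwise call depends at most on whether one string lies in one $P_t$, and a single string is a subcube.

Any other call is a supremum over transitions. At a test stage, the default transition is always available through a nonzero action. So only the set of passing transitions depends on $(P_t)$.

A passing transition leaves the memory $x$ unchanged. After maximizing over the idle coordinates, its contribution is therefore a term depending on $t$ plus a separable function of $x$. This settles model (b). It also settles model (a) with $c=\infty$, since the strings compatible with both boxes form a subcube.

Now let $c<\infty$. If $A_j$ and $B_j$ are the sides of the boxes in memory coordinate $j$, this coordinate contributes $-c\phi_j$, where
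$$\phi_j:=\mathrm{dist}(\cdot,A_j)^2+\gamma\,\mathrm{dist}(\cdot,B_j)^2.$$
If both sides equal $[0,1)$, then $\phi_j=0$. Otherwise, one side lies in a half of $[0,1)$. The squared distance to it is convex, with second derivative 2 on the other half. Hence
$$\phi_j(\tfrac14)+\phi_j(\tfrac34)-2\phi_j(\tfrac12)\ge\gamma/16\ge2^{-5}.$$
Choose $v_j\in\{\frac14,\frac34\}$ with $\phi_j(v_j)\ge\phi_j(\frac12)+2^{-6}$.

Take a passing transition whose coordinate $j$ equals $v_j$. Replace this coordinate by $1/2$, and use the default transition instead. The memory term gains at least $2^{-6}c$. The final clock moves by less than $2^{-8}$, so the clock term loses at most $2^{-7}c$. Such passing transitions can thus be omitted from the supremum. The remaining strings form a subcube on which the memory term is constant, and this subcube defines $f$. □

**5.4. Number of Calls.**

**Proposition 9 (Lower bound).** *Let $H_0\le H\le n\le d$. Consider a randomized algorithm making at most $M$ calls. Suppose that, on every MDP with $V_n(s_0)=V^*(s_0)$, it estimates $V^*(s_0)$ within $H/5$ with probability at least $2/3$. Then, for an absolute constant $c_0>0$,*
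$$M\ge d^{\,c_0\log n\log H}\ \text{ in model (a)},\qquad M\ge d^{\,c_0\log n}\ \text{ in model (b)}.$$
*If $H\ge\sqrt d$, this already holds for MDPs with two actions.*

*Proof.* Fix the random bits of the algorithm, and run it on the reference MDP for at most $M$ calls. These calls do not depend on $x^*$ or $\omega$. By Propositions 6 and 8, a random positive MDP answers all of them in the same way with probability at least $1-MN\delta$. So does a random negative MDP.

Averaging over the random bits, the probabilities of an output above $H/4$ in the positive and negative cases differ by at most $2MN\delta$. By Proposition 7, they differ by at least $1/3$. For $H_0$ large, it follows that
$$M\ge\frac1{6N\delta}\ge\frac{d^{\kappa/16}}{6N}\ge d^{\kappa/32}.$$
Finally, $\kappa=\Omega(\log n\log H)$ in model (a), and $\kappa=\Omega(\log n)$ in model (b). □

Taking $\varepsilon=H/10$ in Proposition 3 gives $h=O(H)$. The complexity of this problem in model (a) is therefore $d^{\Theta(\log n\log H)}$.

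## 6. Comparison with Existing Methods

**Adaptive discretization:** The greedy rules of [Bac19, BB20] are presented as heuristics. Related refinement schemes are used in control [MM02], in factored MDPs [BDG00] and in classical planning [SH18]. To our knowledge, none of them is known to compete with the best tree at subexponential cost when the coordinates to cut are unknown. Enumerating $\mathcal T_n$ is exponential in $n$, and enumerating action sequences is exponential in $h$.

Proposition 9 applies to every scheme that sees the MDP only through one-step products of dyadic indicators and pointwise evaluations. This includes schemes with two dictionaries and with Bellman errors evaluated on a grid, as in [BB20]. No choice of splitting criterion lets such a scheme match the best partition at polynomial cost.

**Invariant inference:** The closest complexity results that we know come from program verification, where inductive invariants play the role of our safe cells. Feldman, Immerman, Sagiv and Shoham [FISS20] prove an exponential query lower bound for invariants given by short CNF formulas, with no bound on the horizon. Feldman and Shoham [FS22] infer decision-tree invariants with polynomially many queries. Their queries span many steps, and they assume that the entire boundary of the invariant is reachable within that many steps. Proposition 3 needs neither feature, and it handles real rewards.

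**Proof technique:** Section 5 follows the pattern of Angluin's approximate fingerprints [Ang90], in which each answer excludes only a tiny fraction of the hidden targets. Selecting one entry per row is the indexing construction of [RM99]. The ingredient that puts the horizon in the exponent is Proposition 5.

## 7. Conclusion

Adaptive max-plus discretization can avoid the curse of dimensionality: given an exact oracle, a small unknown tree reduces the cost to quasi-polynomial. The exponent $\log n\log H$ cannot be improved for $H_0\le H\le n\le d$. Algorithm 1 attains it by certifying a value, without ever producing a partition of the state space.

Our hard instances are discontinuous, and their small partitions are exact at the initial state without representing $V^*$ everywhere. We do not know whether a smaller exponent is possible under the global sparsity assumption of Proposition 4. For general separable basis functions, the optimal exponent lies between $\log n$ and $\log n\log H$ and remains to be determined.
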